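# When Can Infinite Memory Be Certified? Spectral Gaps and All-Time Circuit Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

The worst-case discrepancy between an affine recurrent model and its circuit is known to be computable when the retained memory takes finitely many values and the remaining error contracts. A memory that rotates or averages can take infinitely many values. We replace both assumptions by one spectral condition. Consider a rational switched affine comparison under a finite protocol, and suppose that the eigenvalues of all cycle products avoid some annulus $\gamma<|\lambda|<1$. Then the all-time risk, if finite, is computable to any precision with replayable lower witnesses, and every tolerance different from the risk is decided. The algorithm is not told $\gamma$. Under the same gap and finite risk, a failure with margin $\Delta$ appears within polynomially many steps in $1/\Delta$. If each cycle has at most $k$ unimodular eigenvalues, all roots of unity, it appears within $O(\log^{k+1}(1/\Delta))$ steps, and this exponent is optimal. Among closed restrictions of the eigenvalue moduli to a subset of $[0,1]$, the gap is exactly what makes the risk computable. No running-time bound is claimed.

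## 1 Introduction

A recurrent circuit is faithful only if it stays close to its model while running on its own state. Proving this for all times is hard because useful memory does not decay. Anonymous (2026, Theorem 3) obtain convergent two-sided bounds by moving the retained memory into the protocol graph and asking the remaining error to contract. Their theorem needs the reachable memory to be exactly finite. A single token that averages the memory with a new value can break that assumption.

Boundedness alone cannot replace finiteness. A bounded memory can run a probabilistic automaton, whose value no algorithm can approximate (Condon & Lipton, 1989). Approximation is known in separate regimes: contracting systems (Raković et al., 2005; Athanasopoulos et al., 2017), unitary automata (Blondel et al., 2005), and polynomially ambiguous probabilistic automata (Daviaud et al., 2021). None of these covers a general memory that holds, rotates and overwrites. We ask: *what common property makes these regimes certifiable, and does it suffice?*

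The property is that every cycle of tokens either preserves a mode's magnitude exactly or shrinks it by a definite factor. We make three contributions for rational affine systems with this gap. **First**, we prove a convergent all-time certificate that needs no finite memory, no contraction and no cascade structure. It contains the approximation guarantees of the regimes above. **Second**, when the risk is finite, we bound how late a first failure can occur and give examples showing that both bounds have the right form. **Third**, we show that the gap holds for several standard memory updates and that no weaker closed condition on eigenvalue moduli suffices.

## 2 What is assumed?

Running a token-conditioned affine model and its masked circuit on shared inputs gives an affine *comparison* (Anonymous, 2026, Appendix A.1):

$$s_{t+1}=A_{a_t}s_t+B_{a_t}u_t+c_{a_t},\qquad y_t-\widehat y_t=Js_t. \tag{1}$$

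The tokens $a_t$ are the edges of a walk from the start of a finite protocol graph. Its vertex set is $Q$, and every vertex is reachable. Each $u_t$ ranges over a box, and $s_0$ over an affine image of a box. All data are rational. Put

$$\mathcal R_H=\sup_{\text{legal inputs}}\ \max_{t\le H}\|Js_t\|_\infty,\qquad \mathcal R_\infty=\sup_H\mathcal R_H .$$

Any switched affine system with a scalar output yields such a comparison. Append a unit that copies the output one step later, read only that unit, and mask it to zero. Our examples use this construction without further comment.

A *cycle* is a nonempty closed walk $w$, not necessarily simple. Let $A_w$ be the linear part of its composed update.

**Definition.** The comparison is *gapped* if there is $\gamma<1$ such that no $A_w$ has an eigenvalue with $\gamma<|\lambda|<1$. Its *retained rank* $k$ is the largest number of unimodular eigenvalues of any $A_w$, counted with multiplicity.

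The condition ignores offsets, inputs and readouts. It does not refer to a norm or a basis.

**Relation to the finite-memory theorem.** After its memory is compiled into the graph, a system covered by Anonymous (2026, Theorem 3) has all legal $p$-step error products of norm at most some $\beta_p<1$. Every cycle then has spectral radius at most $\beta_p^{1/p}$. That theorem therefore concerns the case $k=0$.

Table 1: The closest guarantees.

| Work | Setting | Relationship to this paper |
|---|---|---|
| Anonymous (2026); Athanasopoulos et al. (2017) | Finite memory or graph, contracting continuous state | The case $k=0$, with more explicit constants. |
| Blondel et al. (2005) | Unitary transitions | Gapped. Their strict-threshold test is also exact at the boundary. |
| Daviaud et al. (2021) | Polynomially ambiguous probabilistic automata | Gapped. We also allow signs, rotations and exponential ambiguity. |
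| Xie & Alanwar (2026) | Deep nonnegative diagonal recurrences | Sound interval bounds for richer architectures, which need not converge to the risk. |

## 3 Let memory be infinite; require only a gap

A *limit step* applies a matrix that is a limit of products along actual input words. Such steps summarize arbitrarily long holds and rotations.

**Theorem 1 (Gap-conditioned all-time certificate).** *There is an algorithm that receives only a rational comparison and behaves as follows when the comparison is gapped with retained rank $k$.*

*(a) If $\mathcal R_\infty<\infty$, it computes an integer $\kappa$ and finitely many compact semialgebraic groups of limit steps. For every $m\ge1$ it then returns nested rational bounds*

$$\underline r_m\le\mathcal R_\infty\le\overline r_m,\qquad \overline r_m-\underline r_m\le2^{-m}. \tag{2}$$

*The upper bound comes from optimizing over histories with at most $\kappa m^{k+1}$ ordinary steps and $\kappa m^k$ limit steps. The lower bound is the discrepancy of an ordinary history, which is returned.*

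*(b) Whether or not the risk is finite, every rational tolerance $\varepsilon\ne\mathcal R_\infty$ is certified or falsified by a replayable history.*

At $k=0$, the depth is linear in $m$, as in the finite-memory theorem.

**Why it works.** In a bounded gapped system, the number of unimodular eigenvalues cannot change under a small perturbation. A finite monoid can therefore track it, although the memory itself is infinite. Suppose a long word preserves $d$ directions. Its beginning and end determine the kernel and image of its matrix up to an exponentially small error. The whole middle contributes one element of a compact group acting on those $d$ directions. Polynomial invariants compute that group exactly. The beginning and end consist of pieces that preserve more directions, so the argument can be repeated on them.

**A turning latch.** Let $r\in\mathbb C$ start at zero. HOLD keeps $r$, TURN multiplies it by $(3+4i)/5$, and MIX replaces it by $(r+1)/2$. The error starts at zero and obeys $e^+=e/2+\operatorname{Im}r$. This memory is neither finite, contracting nor isometric. The comparison is gapped with $\gamma=1/2$ and $k=2$. Its risk is $2$, approached by mixing, turning close to $i$, and holding.

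The same compression bounds the length of a shortest failure.

**Theorem 2 (Failure horizon).** *Let a rational comparison be gapped, with retained rank $k$ and finite risk. There is a constant $C$, depending on the comparison, such that for every $0<\Delta\le1/2$ we have $\mathcal R_H\ge\mathcal R_\infty-\Delta$ for some*

*(a) $H\le\Delta^{-C}$;*

*(b) $H\le C\log^{k+1}(1/\Delta)$, provided all unimodular eigenvalues of cycles are roots of unity.*

*Some comparison in (a) needs $H\ge\Delta^{-c}$ for a fixed $c>0$ and all small $\Delta$. For every $k$, some comparison in (b) needs $H\ge\binom m{k+1}$ at $\Delta=2^{-m}$.*

## 4 Verifying gapped memory

Appendix A.5 reduces (1) to rational $D\times D$ matrices $M_\sigma$ indexed by a finite nonempty alphabet $\Sigma$. Write $M_{uv}=M_uM_v$, and let $S$ be the Euclidean closure of all $M_w$, including the identity. Call $M$ gapped if the eigenvalues of all $M_w$ avoid an annulus $\gamma<|\lambda|<1$.

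Matrix norms are spectral norms. The exterior power $\Lambda^{d+1}X$ is multiplicative in $X$ and vanishes exactly when $\operatorname{rank}X\le d$. For a power-bounded $X$, let $E(X)$ be the spectral projection for its unimodular eigenvalues.

A candidate certificate is a surjective morphism $\phi:\Sigma^*\to F$ onto a finite monoid. Call $\phi(w)$ the *class* of $w$. Fix a shortest word $\hat g$ in each class $g$, and write $\hat w$ for the representative of $\phi(w)$. Let $S_g$ and $Z_g$ be the Euclidean and real Zariski closures of $\{M_w:\phi(w)=g\}$. There are three tests.

**Group test.** For every idempotent $f\in F$, the matrix $M_{\hat f}$ is power-bounded. With $E_f=E(M_{\hat f})$, the set $\mathcal G_f=E_fZ_fE_f$ is a compact group with identity $E_f$.

Define
$$d(g)=\max\{\operatorname{rank}E_f:\ f=xgy\text{ is idempotent},\ x,y\in F\},$$
and fix a maximizing triple $(x,y,f)$ for each $g$. Since $d(gg')\le\min\{d(g),d(g')\}$, each set $I_d=\{g:d(g)\le d\}$ is an ideal, possibly empty.

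**Return test.** Whenever $g$ is a product of $|F|$ elements of $I_{d(g)}$, its triple satisfies $gyfxg=g$.

Let $W_d$ consist of the empty word and all words with $d(\phi(w))\ge d$. It is closed under taking factors. With $\ell=\max_\sigma d(\phi(\sigma))$, the set $W_{\ell+1}$ contains only the empty word. A *$d$-block* is a word outside $W_{d+1}$ whose proper prefixes lie in $W_{d+1}$. Every word is a sequence of $d$-blocks followed by a remainder in $W_{d+1}$.

**Contraction test.** For each $d=\ell,\dots,0$ there is $p_d\ge1$ such that $\sup\|\Lambda^{d+1}M_w\|<1/2$, where $w$ ranges over concatenations of $p_d$ $d$-blocks. An empty supremum is zero.

An *extended word* may contain both letters and symbols $h\in\mathcal G_f$. Such a symbol has matrix $h$ and class $f$. The *$m$-cost* of an extended word is its number of letters plus $m$ times its number of symbols.

**Theorem 3 (Finite certificates for the closure).** *Passing all three tests is semidecidable. Some $\phi$ passes if and only if $M$ is bounded and gapped. If $\phi$ passes, every extended word has its matrix in $S$. Moreover, one can compute $\kappa$ such that, for all $m\ge1$, every $M_w$ is within $2^{-m}$ of the matrix of an extended word of $m$-cost at most $\kappa m^{\ell+1}$. In particular, $S$ is computable in Hausdorff distance.*

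Table 2: Certificate procedure.

| Step | Action |
|---|---|
| 1 | Form the reduced matrices $M_\sigma$. |
| 2 | Enumerate histories in parallel with the steps below. Return FALSIFIED if one exceeds $\varepsilon$. |
| 3 | Dovetail over all $(F,\phi)$. Check the group and return tests, then search for $p_\ell,\dots,p_0$. |
| 4 | Once a candidate passes, compute (2) for increasing $m$. Return CERTIFIED when $\overline r_m\le\varepsilon$. |

**Scope.** Both verdicts are sound for every rational comparison. The gap is needed only for termination.

## 5 Which memories have a gap?

Consider a cascade whose memory has linear parts $K_a$ and whose error products contract in legal blocks. The comparison matrices are block triangular, so the comparison is gapped exactly when the memory is. Its retained rank is at most the memory dimension. Call $P$ a *paracontraction* if $\|Px\|_2<\|x\|_2$ whenever $Px\ne x$.

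**Proposition 4 (Gapped memories).** *A finite family $K_a$ is gapped in each of the following cases.*

*(a) It is simultaneously block triangular over $\mathbb C$, and each diagonal block is a unitary matrix times a scalar of modulus at most one.*

*(b) $K_a=O_aP_a$, where the $O_a$ lie in a finite orthogonal group and the $P_a$ are paracontractions.*

*(c) All entries have modulus at most one, and no word labels two distinct closed paths of nonzero entries based at the same coordinate.*

Case (a) includes real and complex diagonal gates, with gates of modulus exactly one allowed. Case (b) includes doubly stochastic matrices. It also includes products of delta-rule updates $\alpha(I-\beta vv^\top)$ with $\|v\|_2=1$, $0\le\alpha\le1$ and $0\le\beta<2$. Case (c) includes trim polynomially ambiguous probabilistic automata (Daviaud et al., 2021, Lemma 7).

**Proposition 5 (Limits).** *Let $\Omega\subseteq[0,1]$ be closed. Consider rational comparisons of finite risk whose cycle eigenvalues all have modulus in $\Omega$. One algorithm approximates all their risks to any requested precision if and only if $\Omega\ne[0,1]$. Even for gapped comparisons of finite risk, the exact question $\mathcal R_\infty\le\varepsilon$ is undecidable.*

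The negative halves follow from known undecidability theorems. Theorem 1 supplies the matching positive half.

## 6 Discussion and limitations

Certification does not require the retained memory to be finite. It suffices that cycles cannot leak by arbitrarily small positive amounts.

The procedure uses Zariski closures, quantifier elimination and a search over monoids. Its constants may be very large, and we report no implementation. When the memory is finite, the method of Anonymous (2026) is far more explicit. State-dependent gates and infinite vocabularies are outside (1).

Proposition 5 concerns classes defined by eigenvalue moduli, so other structure may still help without a gap. For example, an irrational planar rotation together with a projection is nonexpansive but not gapped. We do not settle general Euclidean-nonexpansive memory.

## A Proofs

### A.1 Standard facts

Let $\nu(X)$ count the unimodular eigenvalues of $X$ with multiplicity, and let $\rho(X)$ be its spectral radius. We use four facts.

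**(F1)** The real Zariski closure of the reachable set at each location of a rational affine program is computable (Hrushovski et al., 2018, Theorem 3). Taking locations $F$ and updates $X\mapsto XM_\sigma$, started from the identity, computes every $Z_g$.

**(F2)** The first-order theory of the reals with algebraic coefficients is decidable (Tarski). With (F1), this decides the group test. The return test is a finite check.

**(F3)** A nonempty compact semigroup of invertible real matrices is a group and is the zero set of real polynomials. Such a group is conjugate to an orthogonal one, for which see Blondel et al. (2005, Section 3).

**(F4)** If $X$ is power-bounded, then $E(X)$ is a limit of powers $X^j$ with $j\to\infty$. For fixed $X$ and small $\eta$, error $\eta$ is reached with $2\le j\le\eta^{-O(1)}$. This is Dirichlet's simultaneous approximation theorem, applied after $O(\log(1/\eta))$ steps have damped the other eigenvalues.

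### A.2 Feasible limit steps and rank reduction

**Lemma 6.** *If the group test passes, then $\mathcal G_f=E_fS_fE_f\subseteq S_f$. Hence an extended word of class $g$ has its matrix in $S_g$.*

*Proof.* The set $S_f$ is a closed semigroup and contains $E_f$ by (F4). Thus $E_fS_fE_f=S_f\cap\mathcal G_f$ is a compact subsemigroup of $\mathcal G_f$. It is algebraic by (F3), applied on the range of $E_f$. Its preimage under $X\mapsto E_fXE_f$ is algebraic and contains $S_f$, so it contains $Z_f$. This gives the equality. The last claim follows from $S_gS_{g'}\subseteq S_{gg'}$. □

**Lemma 7.** *Let $L$ be $d\times D$ and $R$ be $D\times d$, with $|\det LXR|=1$. Then*
$$\|X-XR(LXR)^{-1}LX\|\le\|L\|^d\|R\|^d\|\Lambda^{d+1}X\|.$$

*Proof.* Call the matrix on the left $Y$. For unit vectors $\xi,\eta$, the Schur determinant formula gives
$$|\xi^\top Y\eta|=\left|\det\left(\begin{bmatrix}L\\ \xi^\top\end{bmatrix}X\begin{bmatrix}R&\eta\end{bmatrix}\right)\right|.$$
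Apply the Cauchy–Binet formula and Hadamard's inequality. □

For $d=0$, empty determinants equal one and $Y=X$.

### A.3 Compressing one rank level

Let $\mathcal P(d)$ be the following statement about an integer $\kappa_d$. Every $w\in W_d$ has $\|M_w\|\le\kappa_d$. For each $m\ge1$, it also has an extended word $\omega$ of the same class, with $m$-cost at most $\kappa_dm^{\ell+1-d}$ and $\|M_w-M_\omega\|\le2^{-m}$.

The statement $\mathcal P(\ell+1)$ holds with $\kappa_{\ell+1}=1$.

**Lemma 8.** *Assume the group test, the return test and $\mathcal P(d+1)$, with $\kappa_{d+1}$ known. The contraction test at level $d$ is semidecidable. If it passes, $\mathcal P(d)$ holds with a computable $\kappa_d$.*

*Proof.* **Checking the test.** For $d=\ell$, the blocks are the letters. For $d<\ell$, they are the words $v\sigma$ with $d(\phi(v))>d\ge d(\phi(v\sigma))$. Fix a class $g$ with $d(g)>d$. Its extended words of the cost allowed by $\mathcal P(d+1)$ give a compact semialgebraic set of matrices. This set lies in $S_g$ by Lemma 6 and is $2^{-m}$-dense there. For each proposed $p_d$, (F2) therefore computes the supremum in the test to any precision. A strict inequality is eventually detected.

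Suppose now that the test passes, and put $p=p_d$. Below, $c$ and all implied constants are computable and independent of $w$, $t$ and $m$. Blocks and remainders have bounded norm by $\mathcal P(d+1)$. If $u$ consists of $t$ blocks and a possibly empty remainder, then
$$\|\Lambda^{d+1}M_u\|\le c\,2^{-t/p}. \tag{3}$$

Words in $W_{d+1}$ are already covered. So fix $w$ of class $g$ with $d(g)=d$, and let $(x,y,f)$ be the triple of $g$.

**Coordinates on the preserved directions.** Factor $E_f=UV$ with $VU$ the $d\times d$ identity and with algebraic entries. Put
$$L=VM_{\hat x},\qquad R=M_{\hat y}U,\qquad \Theta=V\mathcal G_fU.$$
Then $\Theta$ is a compact subgroup of $GL_d(\mathbb R)$. Its elements have bounded norm and determinant $\pm1$. Every word $v$ of class $g$ satisfies
$$\theta(v):=LM_vR=V\bigl(E_fM_{\hat xv\hat y}E_f\bigr)U\in\Theta.$$

Take any factorization $w=\alpha u\beta$. Replacing $\alpha$ or $\beta$ by its representative preserves the class. Define
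$$Y=M_u-M_{u\hat\beta}R\;\theta(\hat\alpha u\hat\beta)^{-1}LM_{\hat\alpha u}.$$
Lemma 7, applied to $LM_{\hat\alpha}$, $M_u$ and $M_{\hat\beta}R$, gives $\|Y\|\le c\|\Lambda^{d+1}M_u\|$. Multiplying $Y$ on the right by $M_\beta R$, or on the left by $LM_\alpha$, gives
$$M_{u\beta}R=M_{u\hat\beta}R\,\theta_1+YM_\beta R, \tag{4}$$
$$LM_{\alpha u}=\theta_2\,LM_{\hat\alpha u}+LM_\alpha Y, \tag{5}$$
where $\theta_1=\theta(\hat\alpha u\hat\beta)^{-1}\theta(\hat\alpha u\beta)$ and $\theta_2=\theta(\alpha u\hat\beta)\theta(\hat\alpha u\hat\beta)^{-1}$ lie in $\Theta$. Taking $\alpha$ and $\beta$ empty gives
$$\|M_w-M_wR\,\theta(w)^{-1}LM_w\|\le c\|\Lambda^{d+1}M_w\|. \tag{6}$$

**Boundedness.** By (3), choose $t_0\ge1$ so that $\|Y\|\le1/2$ whenever $u$ consists of $t_0$ blocks. For such $u$, the norms of $M_{u\hat\beta}$ and $M_{\hat\alpha u}$ are bounded by a constant. Cutting $w$ at block boundaries, (4) and (5) yield
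$$\|M_{u\beta}R\|\le c_1+\tfrac12\|M_\beta R\|,\qquad \|LM_{\alpha u}\|\le c_1+\tfrac12\|LM_\alpha\|.$$
Enlarge $c_1$ to cover suffixes and prefixes with fewer than $t_0$ blocks. Induction bounds both quantities by $2c_1$. Including the bounded remainder, $M_wR$ and $LM_w$ are bounded. Equations (3) and (6) then bound $M_w$. Thus all words in $W_d$ have norm at most a computable constant.

**Removing the middle.** Let $t\ge|F|$, and suppose $w$ has more than $t$ blocks. Write $w=u\beta=\alpha v$. Here $u$ consists of the first $t$ blocks, and $v$ consists of the last $t$ blocks and the remainder. Use (4) with empty prefix and (5) with empty suffix, and substitute into (6). Every word involved lies in $W_d$ and is now bounded. For some $\theta\in\Theta$ we obtain
$$\|M_w-M_{u\hat\beta}\,R\theta L\,M_{\hat\alpha v}\|\le c\,2^{-t/p}. \tag{7}$$
Since $R\theta L=M_{\hat y}hM_{\hat x}$ with $h=U\theta V\in\mathcal G_f$, the approximant is the matrix of
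$$\omega_0=u\,\hat\beta\,\hat y\;h\;\hat x\,\hat\alpha\,v.$$
Its class is $gyfxg$. The blocks of $w$ have classes in the ideal $I_d$, and there are more than $|F|$ of them. The return test therefore shows that this class is $g$.

Choose $t=O(m)$ so that (7) is at most $2^{-m-1}$. If $w$ has at most $t$ blocks, take $\omega_0=w$ instead. In either case, $\omega_0$ consists of $O(m)$ words from $W_{d+1}$, $O(m)$ further letters, and at most one symbol.

Replace each of these words using $\mathcal P(d+1)$ at a precision $m'\ge m$. The class is unchanged. There are $O(m)$ factors of bounded norm, so the product changes by at most $c^{O(m)}2^{-m'}$. Some $m'=O(m)$ makes this at most $2^{-m-1}$. The resulting $m$-cost is
$$O(m)\cdot\kappa_{d+1}(m')^{\ell-d}+O(m)=O(m^{\ell+1-d}).$$
This proves $\mathcal P(d)$. □

### A.4 Existence of a certificate

**Lemma 9.** *If $M$ is bounded and gapped, some $\phi$ passes all three tests.*

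*Proof.* The set $S$ is a compact monoid. By continuity of eigenvalues, all eigenvalue moduli of its elements lie in $[0,\gamma]\cup\{1\}$. Hence $\nu$ is locally constant on $S$. Define
$$s\sim s'\iff \nu(asb)=\nu(as'b)\ \text{ for all }a,b\in S.$$
This is a congruence. By uniform continuity, any two sufficiently close elements are equivalent. There are therefore finitely many classes, each open and closed in $S$. Let $F=S/{\sim}$ and $\phi(w)=[M_w]$. Since word matrices are dense, $\phi$ is surjective and the class $g$ is exactly $S_g$.

**Group test.** For idempotent $f$, the set $S_f$ is a compact semigroup containing $E_f$, and $\nu=\operatorname{rank}E_f$ on it. Every element of $E_fS_fE_f$ is thus invertible on the range of $E_f$. By (F3), this set is a compact algebraic group. As in Lemma 6, it equals $E_fZ_fE_f$.

**Contraction test.** Suppose $I_d$ is nonempty, since otherwise there are no $d$-blocks. The set $T=\bigcup_{g\in I_d}S_g$ is a compact semigroup containing all block matrices. Each $s\in T$ has a power in an idempotent class $f\in I_d$. Hence $\nu(s)=\operatorname{rank}E_f\le d$, and $\rho(\Lambda^{d+1}s)<1$.

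By compactness, there are $c>0$ and $C\ge1$ such that $\|t\|\le C$ and $\|(I-t)z\|\ge c\|z\|$ for every $t\in\Lambda^{d+1}T$ and every matrix $z$. Suppose $t_1,\dots,t_p\in\Lambda^{d+1}T$ and $\|t_p\cdots t_1\|\ge\eta>0$. The partial products $z_j=t_j\cdots t_1$ have norm at least $\eta/C$. For $i<j$,
$$\|z_j-z_i\|=\|(t_j\cdots t_{i+1}-I)z_i\|\ge c\eta/C.$$
A bounded set contains only boundedly many such points, so $p$ is bounded in terms of $\eta$. Therefore
$$\sup_{s\in T^p}\|\Lambda^{d+1}s\|\longrightarrow0\qquad(p\to\infty). \tag{8}$$

**Return test.** Let $d=d(g)$ and $g\in I_d^{|F|}$. The decreasing sequence $I_d^p$ has stabilized by $p=|F|$, so $g\in I_d^p$ for every $p$. Hence $S_g$ meets every $T^p$. Compactness and (8) give $s\in S_g$ of rank at most $d$.

The matrix $t=M_{\hat x}sM_{\hat y}$ lies in $S_f$, so $\nu(t)=d$. The matrix $q=sM_{\hat y}M_{\hat x}$ has the same spectrum. The column space of $E(q)$ is thus $d$-dimensional and contained in that of $s$. The two spaces coincide, so $E(q)s=s$. For $j\ge2$,
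$$q^js=sM_{\hat y}\,t^{j-1}M_{\hat x}s$$
has class $gyfxg$. By (F4), a subsequence converges to $s$. Classes are closed, so $gyfxg=g$. □

**Lemma 10.** *Suppose $\phi$ passes. If a nonempty word $w$ has idempotent class $g$, and $d=d(g)$, then $\nu(M_w)=d$. All other eigenvalues of $M_w$ have modulus at most $2^{-1/p_d}$.*

*Proof.* Lemma 8 gives $\mathcal P(0)$, so $M$ is bounded. With $L,R$ as in that lemma, $|\det LM_w^jR|=1$ for all $j\ge1$. Thus $\rho(\Lambda^dM_w)\ge1$, and $\nu(M_w)\ge d$.

Since $w\notin W_{d+1}$ and this set is closed under factors, every copy of $w$ in $w^j$ contains the last letter of a $d$-block. Equation (3) gives $\rho(\Lambda^{d+1}M_w)\le2^{-1/p_d}$. Both claims follow. □

*Proof of Theorem 3.* Apply Lemma 8 for $d=\ell,\dots,0$. This gives semidecidability, boundedness and the approximation bound, because $W_0=\Sigma^*$. Lemma 6 puts all approximants in $S$. Every word has a power of exponent at most $|F|$ with idempotent class, so Lemma 10 gives a gap. Lemma 9 is the converse. □

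### A.5 From matrices to risk

*Proof of Theorem 1.* **Finite alphabet.** For a fixed token word, the discrepancy is convex in the initial and input variables. Its maximum is attained at box corners. Let a letter $\sigma$ be an edge $a:q\to q'$ together with a corner $u$. On row vectors, put
$$\widetilde M_\sigma=\mathbf e_q\mathbf e_{q'}^\top\otimes\begin{bmatrix}A_a^\top&0\\(B_au+c_a)^\top&1\end{bmatrix}.$$
There are finitely many initial rows $\xi_i$ and output columns $\eta_j$ with
$$\mathcal R_\infty=\sup_{w,i,j}|\xi_i\widetilde M_w\eta_j|.$$
Illegal words contribute zero. A graph without edges is trivial, so assume there is one.

**Reduction.** Add auxiliary outputs that read the constant coordinate at each vertex. They take values in $\{0,1\}$ and do not enter the risk. Restrict to the span of all $\xi_i\widetilde M_w$. Then quotient by the vectors whose future outputs, including the auxiliary ones, all vanish. Rational linear algebra computes the induced matrices $M_\sigma$. They have three properties.

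1. *They are bounded if $\mathcal R_\infty<\infty$.* Finitely many rows $\xi_iM_u$ span the quotient, and finitely many columns $M_v\eta_j$, auxiliary ones included, span its dual. Each entry of $M_w$ is therefore a fixed linear combination of values $\xi_iM_{uwv}\eta_j$.
2. *They are gapped, and $\nu(M_w)\le k+1$ for nonempty $w$.* For a cycle, the nonzero eigenvalues of $\widetilde M_w$ are those of $A_w$ and one extra $1$. For any other nonempty word, $\widetilde M_w$ is nilpotent. Restriction and quotient only remove eigenvalues.
3. *Every cycle has eigenvalue $1$.* The auxiliary outputs map the reduced space equivariantly onto $\mathbb Q^{Q}$. A cycle at $q$ acts there by $\mathbf e_q\mathbf e_q^\top$.

**Depth.** Assume the risk is finite. Dovetailing finds a passing $\phi$ by Theorem 3. The number $\ell$ equals $\operatorname{rank}E_f$ for some idempotent class $f$ containing a nonempty word. Lemma 10 and property 2 give $\ell\le d(f)\le k+1$.

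By Lemma 10 and property 3, every factor of a cycle lies in $W_1$. A $0$-block that is a walk must therefore cross between strongly connected components of the protocol. So a legal word has fewer than $|Q|$ $0$-blocks. It consists of at most $|Q|$ words from $W_1$ and fewer than $|Q|$ further letters. Applying $\mathcal P(1)$ to these pieces approximates it within $2^{-m}$ at $m$-cost $O(m^{k+1})$.

**Bounds.** Choose a computable $\kappa$ large enough that extended words of $m$-cost at most $\kappa m^{k+1}$ approximate all legal outputs within $2^{-m-2}$. These words have at most $\kappa m^k$ symbols. Let $\tau_m$ be their largest absolute output, a real algebraic number computable by (F2). Their matrices lie in $S$, so
$$\tau_m\le\mathcal R_\infty\le\tau_m+2^{-m-2}.$$
Take a rational upper bound in $[\tau_m+2^{-m-2},\tau_m+2^{-m-1}]$. Enumerate ordinary corner histories until one has discrepancy at least $\tau_m-2^{-m-1}$. This search ends because $\tau_m\le\mathcal R_\infty$. Running minima and maxima make the intervals nested, proving (a).

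If $\varepsilon>\mathcal R_\infty$, some upper bound certifies it. If $\varepsilon<\mathcal R_\infty\le\infty$, enumeration finds a failure. This proves (b). □

### A.6 Failure horizons

We first approximate compact groups by short products, using four published results.

- A dense subgroup of a connected semisimple Lie group contains a finitely generated dense subgroup (Breuillard & Gelander, 2003).
- In a compact connected semisimple Lie group, a finite symmetric set generating a dense subgroup gives $\delta$-dense words of length $\log^{O(1)}(1/\delta)$. This is the Solovay–Kitaev theorem (Dolgopyat, 2002; Varjú, 2013).
- For fixed nonzero algebraic numbers $z_j$ and integers $n_j$, either $\prod z_j^{n_j}=1$ or $|\prod z_j^{n_j}-1|\ge(2+\|n\|_\infty)^{-C}$ (Baker & Wüstholz, 1993).
- The discrepancy of a finite multiset in $\mathbb T^r$, with empirical measure $\mu$, is $O_r\bigl(1/B+\sum_{0<\|n\|_\infty\le B}|\hat\mu(n)|\bigr)$ for every integer $B\ge1$. This follows from the Erdős–Turán–Koksma inequality (Drmota & Tichy, 1997).

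**Lemma 11.** *Let $\Gamma$ be a dense subgroup of a compact matrix group $G$, with entries in a number field. Some finite symmetric subset of $\Gamma$ has $\delta$-dense words of length $\delta^{-O(1)}$.*

*Proof.* Adding representatives for the components reduces to connected $G$. Its commutator subgroup $G'$ is compact, connected and semisimple, and $[\Gamma,\Gamma]$ is dense in it. The first two results handle $G'$. It remains to handle the torus $G/G'$.

Take the composition factors of the matrix representation of $\Gamma$ over $\overline{\mathbb Q}$. Their determinants extend to characters of $G$, with values on $\Gamma$ in one number field $\mathbb K$. The connected center acts by scalars on each factor, so the common kernel of these determinants meets it in a finite group. They therefore generate a subgroup of finite index $N$ in the character lattice of $G/G'$. Thus $\psi(\gamma)^N\in\mathbb K$ for every character $\psi$ and every $\gamma\in\Gamma$.

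Choose $\gamma_1,\dots,\gamma_q\in\Gamma$ to minimize the rank of the lattice of characters trivial on all of them. Suppose this lattice contains a nontrivial $\psi$. By minimality, every $\psi(\gamma)$ is a root of unity. Its order is bounded because $\psi(\gamma)^N\in\mathbb K$. This contradicts density and connectedness.

So every nontrivial character, indexed by $n$, differs from $1$ at some $\gamma_i$. By the third result, it differs by at least $(2+\|n\|_\infty)^{-C}$. Summing a geometric series, the multiset
$$\{\gamma_1^{t_1}\cdots\gamma_q^{t_q}:0\le t_i<T\}$$
has $n$-th Fourier coefficient at most $2(2+\|n\|_\infty)^C/T$ in modulus. The fourth result makes it $\delta$-dense in $G/G'$ for some $T=\delta^{-O(1)}$. Multiplying by words that approximate $G'$ finishes the proof. □

*Proof of Theorem 2.* **Upper bounds.** Take $m=O(\log(1/\Delta))$. Appendix A.5 gives an extended word with absolute output at least $\mathcal R_\infty-\Delta/2$, with $O(m^{k+1})$ letters and $O(m^k)$ symbols.

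Replace the symbols one at a time by ordinary words within distance $\delta$. The factors on either side lie in the bounded monoid $S$, so each replacement changes the output by $O(\delta)$. It suffices to take $\delta=c\Delta/m^k$. If the resulting word is illegal, its output is zero and the empty history does at least as well. It remains to bound the length of each replacement.

For (a), the matrices $E_fM_wE_f$ with $\phi(w)=f$ are dense in $\mathcal G_f$ by Lemma 6. Their entries lie in one number field. Lemma 11 approximates any $h\in\mathcal G_f$ by $\delta^{-O(1)}$ factors drawn from a fixed finite set of these matrices and their group inverses. By (F4), replace each inverse by a positive power, and then each $E_f$ by a power of $M_{\hat f}$. Errors again add linearly. Polynomially small errors suffice at both stages, and the required powers have polynomial size. The total length is $\delta^{-O(1)}$, proving (a).

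For (b), the unimodular eigenvalues of word matrices are roots of unity of degree at most $D$. Their orders divide a common integer $N$. By the gap and continuity, the same holds throughout $S$. Hence $\mathcal G_f$ is a compact Lie group of finite exponent, and so it is finite. Each element is exactly $E_fM_wE_f$ for one of finitely many words $w$. The powers $M_{\hat f}^{Nj}$ converge geometrically to $E_f$. Each replacement therefore has length $O(\log(1/\delta))=O(m)$, and the total is $O(m^{k+1})$.

**Lower bound for (a).** Let $r_t=i\lambda^t$ with $\lambda=(3+4i)/5$, and read its real part. Since $\lambda$ is not a root of unity, the risk is $1$ and $r_t\ne\pm1$. The Baker–Wüstholz bound gives
$$1-|\operatorname{Re}r_t|=\tfrac12\min_\pm|r_t\pm1|^2\ge(t+2)^{-C}.$$

**Lower bound for (b).** Start $s_0,\dots,s_k$ at zero, put $s_{-1}=1$, and read $s_k$. Token $j\in\{0,\dots,k\}$ replaces $s_j$ by $(s_j+s_{j-1})/2$, resets $s_0,\dots,s_{j-1}$ to zero, and holds the other coordinates. The matrices are triangular with diagonal entries in $\{0,1/2,1\}$, and the entry for $s_0$ is never $1$. The system is gapped with retained rank $k$. All coordinates stay in $[0,1]$, and by induction each can approach $1$. The risk is $1$.

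Let $T_j(m)$ be the least number of steps needed to reach $1-s_j\le2^{-m}$. Then $T_0(m)=m$. For $j\ge1$, a shortest word uses no token above $j$, since such a token resets all relevant coordinates. If token $j$ occurs $t$ times, then
$$1-s_j=2^{-t}+\sum_{i=1}^t2^{-i}\delta_i,$$
where $\delta_i\ge0$ is the value of $1-s_{j-1}$ just before its $i$-th last occurrence. Thus $t\ge m$, and $\delta_i\le2^{-(m-i)}$ for $i\le m$. The segments producing these values are disjoint, and each starts with $s_0,\dots,s_{j-1}$ at zero. Hence
$$T_j(m)\ge\sum_{i=0}^{m-1}T_{j-1}(i).$$
Induction gives $T_k(m)\ge\binom m{k+1}$. □

### A.7 Gapped families and limits

*Proof of Proposition 4.* (a) Each eigenvalue modulus of a product is a product of moduli of the given scalars. If it is below one, it is at most the largest such modulus below one.

(b) First consider a finite set $\Gamma$ of paracontractions with common fixed space $V_\Gamma$. A Euclidean contraction preserves the orthogonal complement of any subspace that it fixes pointwise. We claim that all products using every member of $\Gamma$ have norm at most some $\gamma_\Gamma<1$ on $V_\Gamma^\perp$.

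Induct on $|\Gamma|$, the empty case being trivial. If the claim fails, there are such products $X_i$ and unit vectors $x_i\perp V_\Gamma$ with $\|X_ix_i\|\to1$. Pass to a subsequence on which $x_i\to x$ and $X_i=Y_iPX_i'$, where $P$ is fixed and $X_i'$ uses exactly $\Gamma\setminus\{P\}$. Induction forces $x\in V_{\Gamma\setminus\{P\}}$ and $X_i'x_i\to x$. Then $\|Px\|=1$, so $x\in V_\Gamma$. This contradicts $x\perp V_\Gamma$.

There are finitely many subsets, so any finite family of paracontractions is gapped. If the orthogonal group has order $N$, each $K_w^N$ is a product of conjugates of the $P_a$ under that group. These form a finite family of paracontractions, proving (b).

For the examples in Section 5, products of paracontractions are paracontractions, and the stated delta-rule matrices are symmetric with spectrum in $(-1,1]$. By Birkhoff's theorem, a doubly stochastic matrix is a permutation times $\epsilon I+(1-\epsilon)K'$, with $\epsilon>0$ and $K'$ doubly stochastic. The latter factor is a paracontraction by strict convexity.

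(c) For a word $w$, form the multigraph whose edges are the paths labeled $w$. Each strongly connected component containing an edge is a single simple cycle. Otherwise some power of $w$ would label two closed paths at one coordinate. Each nonzero eigenvalue of $K_w$ therefore has a power, of exponent at most the dimension, that equals a product of entries. The argument of (a) applies. □

*Proof of Proposition 5.* If $\Omega\ne[0,1]$, it misses an interval $(a,b)$ with $0<a<b<1$. Suppose a cycle has an eigenvalue of modulus $\rho\in(a/b,1)$. The first power of $\rho$ below $b$ is at least $\rho b>a$. Repeating the cycle thus gives a forbidden modulus. The comparison is gapped, and Theorem 1 applies.

For $\Omega=[0,1]$, let the memory be the state distribution of a rational probabilistic automaton, and read its acceptance probability. The risk is the automaton's value. Given rational $\epsilon>0$, no algorithm distinguishes value above $1/2+\epsilon$ from value at most $1/2$ (Condon & Lipton, 1989; see Daviaud et al., 2021, Section 1). Hence the risk cannot be approximated.

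Finally, whether some word is accepted with probability above $1/2$ is undecidable already for linearly ambiguous automata (Daviaud et al., 2021, Theorem 2). After trimming, these are gapped by Proposition 4(c). □

## B Related work

**Circuit certificates.** The persistent-circuit risk, the shared-input comparison and the requirement of replayable witnesses come from Anonymous (2026). Their geometric tail follows invariant-set approximation (Raković et al., 2005; Athanasopoulos et al., 2017). The contraction test here applies a similar tail to an exterior power, one rank level at a time.

**Algebraic methods.** Recovering a compact group from its polynomial invariants is the idea of Blondel et al. (2005) and Derksen et al. (2005). Hrushovski et al. (2018) compute Zariski closures of arbitrary rational matrix semigroups, also by descending on rank. A Zariski closure alone loses the metric information needed for a risk bound: for the powers of $1/2$, it is the whole line. We use it only after projecting onto the preserved directions of an idempotent class.

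**Semigroup structure.** The finite quotient in Lemma 9 is an instance of Hunter's (1988) lemma on open-and-closed subsets of compact semigroups. Splitting a matrix into a kernel, an image and a group element follows the Rees description of completely simple semigroups. Lemma 7 quantifies Wedderburn's rank reduction. The nested blocks resemble Simon's (1990) factorization forests, which Fijalkow et al. (2015) use for the qualitative value-one problem. Protasov and Voynov (2017) study semigroups of constant spectral radius. The paracontraction estimate in Proposition 4 is classical in the theory of random products (Amemiya & Ando, 1965) and is included for completeness.
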